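# Efficient estimation of the wave speed in the stochastic wave equation: aliasing and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic wave equation in dimension $d\le3$ is observed at $N$ points of a space-time grid with proportional mesh sizes. For almost every wave speed, we determine the order of the Fisher information, prove local asymptotic normality and show that the maximum likelihood estimator is efficient. The optimal rate is polynomially faster than $\sqrt N$. It equals $N^{3/4}$ for $d=3$ and rises to $N^{3/2+o(1)}$ for space-time white noise, where aliased frequencies far above the Nyquist limit can be separated. For Riesz noise in dimension one, a Diophantine condition on the Courant number is necessary and sufficient for the generic rate. At rational Courant numbers in dimension one, no estimator is locally faster than $N^{3/4}$.

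*Keywords:* Stochastic wave equation, Discrete measurements, Local asymptotic normality, Aliasing, Diophantine approximation

## 1 Introduction

We determine how accurately the wave speed $\vartheta>0$ in

$$\partial_{tt}^2u=\vartheta\Delta u+\dot W_\beta\quad\text{on }[0,\infty)\times\mathbb R^d,\qquad u(0,\cdot)=\partial_tu(0,\cdot)=0,\tag{1.1}$$

can be recovered from the $N=mn$ values

$$u(i\delta,k\lambda\rho),\qquad 1\le i\le m,\quad 1\le k\le n,\tag{1.2}$$

where $\rho$ is a unit vector and $d\in\{1,2,3\}$. The Gaussian noise is white in time. In space it either has the Riesz covariance $|x-y|^{-\beta}$ with known $\beta\in(0,2\wedge d)$, or it is white, which we denote by $\beta=d=1$. The solution is understood in the sense of Dalang [5].

Fast rates for $\vartheta$ are known under continuous observation in time. Liu and Lototsky [11] obtain the rate $J^{3/2}$ from the paths of $J$ Fourier modes of a string. Local measurements were treated by Ziebell [18] and by Tiepner and Ziebell [16], whose rate is $J^{3/2}$ for $J$ sensors of width $1/J$.

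For point values, Markussen [12] studied likelihood methods with finitely many sites and a growing time horizon. Assaad, Gamain and Tudor [1] used quadratic variations along a single coordinate, and noise parameters have recently been estimated from two-parameter variations [9, 10]. The work closest to ours is that of Tiepner, Trabs and Ziebell [15], who study the model (1.1)–(1.2). Their moment estimators are asymptotically normal at rate $\sqrt N$ when $n/m\to0$ and the ratio $\alpha=\delta/\lambda$ tends to $0$ or $\infty$ sufficiently fast. They note that this rate agrees with the one found by Hildebrandt and Trabs [6] for the heat equation, and they prove rate optimality when only one site is observed. Their results leave open the case of a fixed ratio $\alpha$, which arises whenever a grid is refined uniformly, as well as the optimal rate for space-time data.

We treat fixed $\alpha$ and $m\asymp n$. The answer depends on the arithmetic of the *Courant number* $c=\alpha\sqrt\vartheta$. Put

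$$\mathcal D_\nu=\Big\{c>0:\ \inf_{q\in\mathbb N}q^\nu\|qc\|_{\mathbb Z}>0\Big\},\qquad\mathcal D_{1+}=\bigcap_{\nu>1}\mathcal D_\nu,$$

where $\|\cdot\|_{\mathbb Z}$ is the distance to the nearest integer. The set $\mathcal D_{1+}$ contains almost every positive number and every positive algebraic irrational [2]. We prove that the maximum likelihood estimator is asymptotically normal and efficient at the following rates.

| Model | Condition on $c$ | Optimal rate | Exponent of $N$ |
|---|---|---|---|
| $\beta=d=1$ | $\mathcal D_{1+}$ | $N^{3/2+o(1)}$ | $3/2$ |
| $d=1$, $\beta<1$ | $\mathcal D_{(3-\beta)/2}$ | $N^{3(5-\beta)/(12-4\beta)}$ | in $(5/4,3/2)$ |
| $d=2$ | $\mathcal D_{1+}$ | $N^{3(4-\beta)/(14-4\beta)}$ | in $(6/7,1)$ |
| $d=3$ | none | $N^{3/4}$ | $3/4$ |

For white noise, $N$ point values therefore yield the same rate exponent as $N$ continuously observed Fourier modes. The condition in the second row is also necessary, and the exceptional set has Hausdorff dimension $4/(5-\beta)$. For $d=1$ and rational $c$, the local rate is at most $N^{3/4}$. This includes the grid $\lambda=\sqrt\vartheta\,\delta$ aligned with the characteristics.

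Diophantine conditions are known to govern statistical rates in boxcar deconvolution, see Johnstone and Raimondo [8]. There the relevant number is a known feature of the operator, whereas here it is the parameter itself. The idea that a suitable lattice keeps aliased frequencies apart also underlies rank-1 lattice sampling [3]. Two of our tools, Lemmas 6.1 and 6.2, adapt arguments from the theory of equivalent Gaussian measures: a Bessel inequality for tapered exponentials and a pointwise bound for band-limited functions, see [13, 4].

Section 2 describes the covariance structure. The Fisher information is analysed in Section 3 and the maximum likelihood estimator in Section 4. Section 5 deals with resonant Courant numbers. All proofs are collected in Section 6.

**Notation.** The imaginary unit is $\mathrm i$. We set $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\langle y\rangle=1+n\operatorname{dist}(y,2\pi\mathbb Z)$, so that $\langle y+y'\rangle\le\langle y\rangle\langle y'\rangle$. Inequalities between Hermitian matrices refer to the Loewner order. With the Frobenius norm $\|\cdot\|_F$ and $S>0$, let

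$$\|H\|_S=\|S^{-1/2}HS^{-1/2}\|_F,\qquad\|H\|_{S,\mathrm{op}}=\|S^{-1/2}HS^{-1/2}\|_{\mathrm{op}}.$$

A dot on a matrix denotes $\partial_c$. Constants in $\lesssim$ and $\asymp$ never depend on $n$. The symbol $\ell_n$ equals $1$ for Riesz noise. For white noise it stands for a sequence $1\le\ell_n=n^{o(1)}$ that may change from line to line.

## 2 The SPDE model

The unknown $c$ lies in a bounded open interval $\Theta$ with closure in $(0,\infty)$, and $\mathbb P_c$ is the law of the data. No assumption on $\delta$ is needed. By [15, Proposition 2.1], a rotation and a rescaling of the frequency, the covariance matrix of (1.2) is a known multiple of

$$\Sigma_c=\int_{\mathbb R^d}G_{c|\omega|}\otimes E_{\omega_1}\,|\omega|^{\beta-d}\,d\omega,\qquad E_y(k,l)=e^{\mathrm i(k-l)y}.\tag{2.1}$$

Here $G_r$ is the covariance of a harmonic oscillator driven by white noise:

$$\begin{aligned}G_r(i,j)&=\int_0^{i\wedge j}\frac{\sin(r(i-v))\sin(r(j-v))}{r^2}\,dv\\&=\frac{(i\wedge j)\cos(r(i-j))}{2r^2}+\frac{\sin(r|i-j|)-\sin(r(i+j))}{4r^3}.\end{aligned}\tag{2.2}$$

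The Fisher information is $I_n(c)=\frac12\|\dot\Sigma_c\|_{\Sigma_c}^2$.

An $m\times n$ grid with $m\asymp n$ lies between two square grids of comparable size, and our matrix norms decrease on passing to a subgrid (Lemma 6.3). We therefore state and prove all estimates for $m=n$.

Set $b=1$ if $d=1$ and $b=n$ if $d\ge2$. Let $B=(b/n)\operatorname{diag}(1,\dots,n)\otimes\mathrm{Id}$.

**Lemma 2.1.** *For $r,r'>0$,*
$$G_{r'}\le(1+n|r-r'|)^4G_r,\qquad\|\partial_rG_r\|_{G_r}\le4n,\qquad\pm\partial_rG_r\le4nG_r.$$
*For bounded $r$ we have $G_r\gtrsim\mathrm{Id}$. Uniformly in $c\in\bar\Theta$ we have $\Sigma_c\gtrsim B$, and $\Sigma_c\gtrsim\mathrm{Id}$ if $d=1$.*

We write $\Sigma_c[\varphi]$ for (2.1) with an additional factor $\varphi(\omega)$, and $\Sigma_c[\Omega]$ if $\varphi=\mathbf 1_\Omega$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and put

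$$\Sigma_c^{\le L}=\Sigma_c[\chi(|\cdot|/L)],\qquad\Sigma_c^L=\Sigma_c^{\le2L}-\Sigma_c^{\le L},\qquad\Sigma_c^{>L}=\sum_{j\ge0}\Sigma_c^{2^jL}.$$

## 3 Fisher information

The following picture explains the rates. A mode of spatial frequency $L$ oscillates with frequency $cL$. This frequency can be located up to an error $1/n$, so the mode carries information of order $(nL)^2$ about $c$. About $nL$ such modes are distinguishable along the observed segment.

On the grid, these modes form a spectral ridge along $\tau=\pm c\xi$, wound around the torus $\mathbb T^2$. The ridge has width $1/n$ and height

$$P(L)=n^{(5-d)/2}L^{-\gamma},\qquad\gamma=\frac{5+d-2\beta}2\in\Big(\frac32,4\Big).$$

If its windings stay apart, it remains visible until its height drops to the background level $b$. We therefore define $K$ by $P(K)=b$, and the rate $R_n$ by

$$R_n=(nK)^{3/2},\qquad K=\begin{cases}n^{2/(3-\beta)},&d=1,\\ n^{1/(7-2\beta)},&d=2,\\1,&d=3.\end{cases}$$

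In these units the Nyquist frequency is $\pi$. The next condition keeps the windings apart.

**Assumption 3.1.** If $d=1$ and $\beta<1$, then $c\in\mathcal D_{(3-\beta)/2}$. If $d=2$ or $\beta=d=1$, then $c\in\mathcal D_{1+}$. Nothing is assumed for $d=3$.

Frequencies below $K$ are controlled without arithmetic.

**Proposition 3.2.** *For $1/n\le L\le K$ and $|c'-c|\le1/(nK)$,*
$$\|\dot\Sigma_{c'}^{\le L}\|_{\Sigma_c}^2\lesssim R_n^2(L/K)^{1/3}.$$

At high frequencies, the bound depends on the number of lattice points near the light cone. Define

$$\mathcal N_L(c)=\sum_{t=1}^{2n}\sum_{x\in\mathbb Z}(1+L|x-ct|)^{-2},\qquad Q_L(c)=\Big(\frac KL\Big)^{2\gamma-3}\,\frac Ln\,\mathcal N_L(c).$$

**Proposition 3.3.** *The matrix $\Sigma_c$ is smooth near every irrational $c$. It is continuously differentiable everywhere if $d=3$, or if $d=1$ and $\beta<1$. Uniformly in $c\in\bar\Theta$ and $L\ge n^{-1/2}$,*
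$$\|\partial_c^p\Sigma_c^L\|_B^2\lesssim R_n^2(nL)^{2p-2}Q_L(c)+n^2(K/L)^{4-2\beta},\qquad p=1,2.\tag{3.1}$$
*Under Assumption 3.1 there is $\sigma>0$ such that, for $L\ge K$,*
$$Q_L(c)\lesssim\ell_n(K/L)^\sigma,\qquad\|\dot\Sigma_c^{>L}\|_B^2\lesssim\ell_nR_n^2(K/L)^\sigma.\tag{3.2}$$

These propositions bound the information from above. For the matching lower bound, we show that a fixed proportion of the ridge just below frequency $K$ stands out from all other aliases.

**Theorem 3.4.** *Grant Assumption 3.1. Then $I_n(c)\asymp R_n^2$ for Riesz noise, and $I_n(c)=n^{6+o(1)}$ for white noise.*

## 4 Maximum likelihood estimation

The covariance is not smooth at rational $c$, and for $d=2$ a neighbourhood of radius $1/R_n$ typically contains many such points. It can nevertheless be linearised.

**Proposition 4.1.** *Grant Assumption 3.1. There are $\eta,C>0$ and $\kappa\in(1/2,1]$ such that, for large $n$ and all $c',c''$ within distance $n^\eta/R_n$ of $c$,*
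$$\|\Sigma_{c'}-\Sigma_{c''}-(c'-c'')\dot\Sigma_c\|_{\Sigma_c}\le n^{-2\eta}(R_n|c'-c''|)^\kappa,\qquad\|\dot\Sigma_c\|_{\Sigma_c,\mathrm{op}}\le n^{-2\eta}R_n.\tag{4.1}$$
*For arbitrary $c',c''\in\bar\Theta$,*
$$\|\Sigma_{c'}-\Sigma_{c''}\|_{\Sigma_{c'}}\le n^C|c'-c''|^\kappa.\tag{4.2}$$

Let $\hat c_n$ maximise the likelihood over $\bar\Theta$. Write $c_n(h)=c+hI_n(c)^{-1/2}$ and $Z_n(h)=d\mathbb P_{c_n(h)}/d\mathbb P_c$.

**Theorem 4.2.** *Grant Assumption 3.1.*

1. *The model is locally asymptotically normal. Under $\mathbb P_c$, for each $h$,*
$$\log Z_n(h)=h\Delta_n-h^2/2+o_{\mathbb P}(1),\qquad\Delta_n\xrightarrow dN(0,1).$$
2. *For each $h$, under $\mathbb P_{c_n(h)}$,*
$$I_n(c)^{1/2}\big(\hat c_n-c_n(h)\big)\xrightarrow dN(0,1).$$
*For $h=0$ all moments converge as well.*
3. *Every sequence of estimators $\tilde c_n$ satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|h|\le M}I_n(c)\,\mathbb E_{c_n(h)}\big[(\tilde c_n-c_n(h))^2\big]\ge1.$$
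4. *Under $\mathbb P_c$, $2\log\sup_hZ_n(h)\xrightarrow d\chi_1^2$.*

By the delta method, $\hat\vartheta_n=\hat c_n^2/\alpha^2$ satisfies

$$I_n(c)^{1/2}(\hat\vartheta_n-\vartheta)\xrightarrow dN(0,4\vartheta/\alpha^2).$$

Part 4 provides confidence sets that require no knowledge of the rate or of the arithmetic of $c$.

**Remark 4.3.** Assumption 3.1 can be enforced by design. If $\alpha$ is drawn from a density, independently of the noise, then $\alpha\sqrt\vartheta\in\mathcal D_{1+}$ almost surely. For *every* $\vartheta$, Theorems 3.4 and 4.2 then hold almost surely, conditionally on $\alpha$.

## 5 Resonant Courant numbers

Let $d=1$. At a rational Courant number the ridge closes up and the aliases fall on top of each other. The high frequencies then reveal how far $c$ is from that rational number, but to leading order they do not reveal on which side it lies.

**Lemma 5.1.** *Let $p/q\in\Theta$ be a reduced fraction. For $c=p/q+h\in\Theta$ with $|h|\le1/(8nq)$,*
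$$c^2\Sigma_c=\Lambda_c+|h|^{2-\beta}H_1+c^{-1}h|h|^{2-\beta}H_2,$$
*where $H_1$ and $H_2$ do not depend on $h$. For $c,c'$ in this range,*
$$\|\dot\Lambda_{c'}\|_{\Sigma_c}^2\lesssim(nq)^3,\qquad\|H_1\|_F^2+\|H_2\|_F^2\lesssim n^{9-2\beta}/q,\qquad\|H_2\|_{\Sigma_c}^2\le C_qn^{8-2\beta}.$$
*The first two bounds are uniform in $p/q$.*

**Theorem 5.2.** *Let $d=1$.*

1. *If $c$ is rational and $\beta\le1$, then $\|\mathbb P_{c+h_n}-\mathbb P_{c-h_n}\|_{\mathrm{TV}}\to0$ whenever $h_n=o(n^{-3/2})$. If moreover $\beta<1$, then $I_n(c)\asymp n^3$.*
2. *If $\beta<1$ and $c\notin\mathcal D_{(3-\beta)/2}$, there is a subsequence along which $I_n(c)=o(R_n^2)$ and $\|\mathbb P_{c+M/R_n}-\mathbb P_{c-M/R_n}\|_{\mathrm{TV}}\to0$ for every $M$.*

Call the rate $R_n$ *locally attainable* at $c$ if there are estimators $\tilde c_n$ and $M_0>0$ such that, for every $M\in\mathbb R$ and $c_n=c+M/R_n$,
$$\limsup_{n\to\infty}\mathbb P_{c_n}(R_n|\tilde c_n-c_n|>M_0)\le1/4.$$

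**Corollary 5.3.** *Let $d=1$ and $\beta<1$. The following are equivalent:*

1. *$c\in\mathcal D_{(3-\beta)/2}$;*
2. *$I_n(c)\asymp R_n^2$;*
3. *$R_n$ is locally attainable at $c$.*

*They fail on a set of Hausdorff dimension $4/(5-\beta)$.*

**Remark 5.4.** We do not identify the factor $n^{o(1)}$ for white noise or the exact exceptional set for $d=2$. Dimensions $d\ge4$ and measurement errors are not treated.

## 6 Proofs and auxiliary results

Sections 6.1 to 6.4 follow the order of the main text. Elementary facts on matrix norms, trigonometric polynomials and Diophantine sums are proved in Section 6.5.

### 6.1 Proofs for Section 2

*Proof of Lemma 2.1.* Let $V_r$ map $\varphi\in L^2(0,n)$ to the solution of $y''+r^2y=\varphi$ with $y(0)=y'(0)=0$. Put $\bar V_r\varphi=(y(1),\dots,y(n))$, so that $G_r=\bar V_r\bar V_r^*$.

Given $z\in\mathbb C^n$, interpolate it by disjoint smooth bumps centred at $1,\dots,n$. This gives $z=\bar V_r\varphi$ with $\|\varphi\|\lesssim(1+r^2)|z|$. Hence $|z|^2\le\|\varphi\|\,\|\bar V_r^*z\|$ and $G_r\gtrsim(1+r^2)^{-2}\mathrm{Id}$. In particular, $G_r^{-1/2}\bar V_r$ is a well-defined contraction.

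The Hilbert–Schmidt norm of $V_r$ is at most $n(n\wedge r^{-1})$, and
$$\bar V_{r'}=\bar V_r\big(\mathrm{Id}+(r^2-r'^2)V_{r'}\big).$$
Since $|r^2-r'^2|\le2r'|r-r'|+|r-r'|^2$, the bracket has norm at most $(1+n|r-r'|)^2$. The identity also gives $\partial_rG_r=-2r\bar V_r(V_r+V_r^*)\bar V_r^*$. The three displayed bounds follow.

For $d=1$, restrict (2.1) to $\omega\in[1,1+2\pi]$ and use $\int E_\omega\,d\omega=2\pi\,\mathrm{Id}$. For $d\ge2$, restrict it to $|\omega_1|\le\pi$ and $r=c|\omega|\in[2\pi J,2\pi(J+1)]$, with a large fixed integer $J$. The density of $(\omega_1,r)$ is bounded below there. By (2.2), the integral of $r^3G_r$ over this interval is a positive multiple of $\operatorname{diag}(1,\dots,n)$. ∎

### 6.2 Proofs for Section 3

We use the measure $\mu(d\omega)=(|\omega|\vee n^{-1})^{-2}|\omega|^{\beta-d}d\omega$, whose total mass is $O(n^2)$.

*Proof of Proposition 3.2.*

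**Step 1 (A trace bound).** Suppose that the image of $\Omega$ under $\omega\mapsto(|\omega|,\omega_1)$ is covered by $J$ squares of side $1/n$. We claim that
$$\|\Sigma_c[\Omega]\|_{\Sigma_c}^2\lesssim J^{1/3}\big(n^3\mu(\Omega)/b\big)^{2/3}.\tag{6.1}$$

Put $Y=B^{-1/2}\Sigma_c[\Omega]B^{-1/2}$. The ordered eigenvalues of $\Sigma_c^{-1/2}\Sigma_c[\Omega]\Sigma_c^{-1/2}$ lie in $[0,1]$. Since $\Sigma_c\gtrsim B$, they are also bounded by a constant times those of $Y$. By Jensen's inequality, for any orthonormal basis $(\mathbf e)$,
$$\|\Sigma_c[\Omega]\|_{\Sigma_c}^2\lesssim\operatorname{tr}Y^{2/3}\le\sum_{\mathbf e}(\mathbf e^*Y\mathbf e)^{2/3}.$$
Take $\mathbf e(i,k)=n^{-1}e^{\mathrm i(\tau i+\xi k)}$, where $\tau,\xi\in\mathbb T$ are multiples of $2\pi/n$. Summation by parts gives
$$\int_0^n\Big|\sum_{v\le i\le n}i^{-1/2}e^{\mathrm iyi}\Big|^2dv\lesssim\int_0^n\Big(n\wedge\frac{n^2}{v\langle y\rangle^2}\Big)dv\lesssim n^2\langle y\rangle^{-7/4}.$$
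Use this in the temporal factor, together with $G_r\lesssim G_{1/n}$ for $r\le1/n$. The spatial factor is a Fejér kernel. We obtain
$$\mathbf e^*Y\mathbf e\lesssim\frac{n^3}b\sum_\pm\int_\Omega\langle\tau\pm c|\omega|\rangle^{-7/4}\langle\xi-\omega_1\rangle^{-2}\mu(d\omega).$$
Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_J$ according to the squares and use the subadditivity of $x^{2/3}$. Because $\frac74\cdot\frac23>1$, the sum over $(\tau,\xi)$ is $\lesssim\sum_j(n^3\mu(\Omega_j)/b)^{2/3}$. Hölder's inequality yields (6.1).

**Step 2 (Angular decomposition).** Let $\theta=\omega_1/|\omega|$. For $y=2^j/(nL)\le1$ with $j\ge0$, put
$$\Omega_y=\{L\le|\omega|\le4L,\ 1-\theta^2\le2y\}.$$
We show that
$$\pm\dot\Sigma_{c'}^L\lesssim\sum_yy^{-1}\Sigma_{c'}[\Omega_y]\lesssim\sum_yy^{-1}\Sigma_c[\Omega_y].\tag{6.2}$$
The second inequality follows from Lemma 2.1. For the first, split the integral with the cutoff $\chi(nL(1-\theta^2))$. On the support of the cutoff, Lemma 2.1 gives $\pm\partial_cG_{c|\omega|}\lesssim nLG_{c|\omega|}$, which produces the term $y=1/(nL)$. For $d=1$ nothing else remains.

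For $d\ge2$ and $s=|\omega|$, the measure in (2.1) is a multiple of $s^{\beta-1}(1-\theta^2)^{(d-3)/2}ds\,d\theta$. In the remaining part we integrate by parts, using
$$c\,\partial_c(G_{cs}\otimes E_{s\theta})=(s\partial_s-\theta\partial_\theta)(G_{cs}\otimes E_{s\theta}).$$
There are no boundary terms, and differentiating the weight costs a factor $O((1-\theta^2)^{-1})$. Since $G_{cs}\otimes E_{s\theta}\ge0$, this proves (6.2).

**Step 3 (Summation).** For $\Omega_y$ we have $J\lesssim(nL)^2y$ and $\mu(\Omega_y)\lesssim L^{\beta-2}y^{(d-1)/2}$. The bound (6.1) for $y^{-2}\|\Sigma_c[\Omega_y]\|_{\Sigma_c}^2$ is thus proportional to $y^{(d-6)/3}$, so the smallest $y$ dominates. By Lemma 6.3,
$$\|\dot\Sigma_{c'}^L\|_{\Sigma_c}^2\lesssim(nL)^3(P(L)/b)^{2/3}=R_n^2(L/K)^{3-2\gamma/3}.$$
For $L\asymp1/n$, the same bound holds for $\dot\Sigma_{c'}^{\le L}$ by Lemma 2.1 and (6.1) with $J\lesssim1$. Sum over dyadic scales and note that $3-2\gamma/3>1/3$. ∎

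*Proof of Proposition 3.3.* The Fourier transform of the surface measure of $\mathbb S^{d-1}$ at radius $y$ equals $\sum_\pm e^{\pm\mathrm iy}a_\pm(y)$, where $|a_\pm^{(j)}(y)|\lesssim(1+y)^{-(d-1)/2-j}$, see [14, Section 1.2].

Insert this and (2.2) into $\Sigma_c^L$. With $x=|k-l|$, the entry at $((i,k),(j,l))$ is a sum of two terms $T_t$, one for $t=|i-j|$ and one for $t=i+j$. Each consists of integrals over $s\in[L,4L]$ with phases $s(\pm x\pm ct)$. A derivative in $c$ costs at most a factor $1+Lt$. Repeated integration by parts in $s$, together with $1+Lt\lesssim(1+Lx)(1+L|x-ct|)$, gives for all $p,M\ge0$
$$|\partial_c^pT_t|\lesssim(i\wedge j+L^{-1})\,L^{\beta-2}\,(1+Lt)^{p-(d-1)/2}\,(1+L|x-ct|)^{-M}.\tag{6.3}$$
For fixed $n$, the differentiability statements follow by summing over dyadic $L\ge1$. Indeed, near an irrational $c$ the distances $|x-ct|$ with $1\le t\le2n$ are bounded below. In the other two cases $\beta-1-(d-1)/2<0$.

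Now square (6.3), multiply by $(n/b)^2/(ij)$ and sum. For given $t$,
$$\sum_{i,j}\frac{(i\wedge j+L^{-1})^2}{ij}\lesssim n+L^{-2}\lesssim n,$$
where the sum runs over the pairs with $|i-j|=t$ or $i+j=t$. Each $x$ occurs $O(n)$ times. The terms with $t\ge1$ therefore contribute
$$\lesssim n^4b^{-2}L^{2\beta-4}(nL)^{2p+1-d}\mathcal N_L(c)=R_n^2(nL)^{2p-2}Q_L(c).\tag{6.4}$$
For $L<1$ this also dominates the terms with $t=0$. For $L\ge1$ those terms contribute $\lesssim n^4b^{-2}L^{2\beta-4}\le n^2(K/L)^{4-2\beta}$. This proves (3.1).

For $c\in\mathcal D_\nu$ and $L\ge1$, Lemma 6.5 gives
$$L\mathcal N_L(c)/n\lesssim(1+Ln^{-1/\nu})\wedge n^{\nu-1}.$$
Let $L\ge K$.

- If $d=1$ and $\beta<1$, the left side is $\lesssim L/K$. The same bound is trivial for $d=3$. In both cases $2\gamma-3>1$.
- If $d=2$, then $K\le n^{1/3}$. Separating $L\le n^{1/2}$ from $L>n^{1/2}$ gives the bound $(L/K)^{6(\nu-1)}$ for every $\nu\in(1,2)$.
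- For white noise the left side is $\lesssim\ell_n$.

This proves the first part of (3.2). The second follows from (3.1), after decreasing $\sigma$ if necessary. ∎

For the lower bound, fix a real nonzero $w\in C_c^\infty(0,1)$. For a Hermitian matrix $H$ and $\Omega\subset\mathbb R^d$, define
$$\mathbf w_{\tau,\xi}(i,k)=n^{-1}w(i/n)w(k/n)e^{\mathrm i(\tau i+\xi k)},\qquad\mathsf F(H)(\tau,\xi)=\mathbf w_{\tau,\xi}^*H\mathbf w_{\tau,\xi},$$
$$f_\Omega(\tau,\xi)=n^3\sum_\pm\int_\Omega\langle\tau\pm c|\omega|\rangle^{-2}\langle\xi-\omega_1\rangle^{-12}\mu(d\omega),\qquad f=f_{\mathbb R^d}.$$
These majorants vary slowly at scale $1/n$:
$$f_\Omega(\tau',\xi')\le\langle\tau-\tau'\rangle^2\langle\xi-\xi'\rangle^{12}f_\Omega(\tau,\xi).\tag{6.5}$$

**Lemma 6.1.** *We have $\mathsf F(\Sigma_c[\Omega])\lesssim f_\Omega$. For Hermitian $H$,*
$$n^2\int_{\mathbb T^2}\big(\mathsf F(H)/f\big)^2\lesssim\|H\|_{\Sigma_c}^2,\qquad n^2\int_{\mathbb T^2}\mathsf F(H)^2\lesssim\|H\|_F^2.$$

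*Proof.* Write $\hat z$ for the Fourier series of a vector $z$. Define the Toeplitz matrix $T(f)$ by $z^*T(f)z=\int_{\mathbb T^2}f|\hat z|^2$.

For $z\in\mathbb C^n$ let $Y_v=\sum_{i\ge v}(1-1/n)^{i-v}z_i$, $v\in\mathbb Z$. Then $\sum_{i\ge v}z_i=Y_v+n^{-1}\sum_{v<i\le n}Y_i$. By Parseval's identity,
$$\sum_{v=1}^n\Big|\sum_{i\ge v}z_i\Big|^2\le4\sum_{v\in\mathbb Z}|Y_v|^2\lesssim n^2\int_{\mathbb T}\langle\tau\rangle^{-2}|\hat z(\tau)|^2d\tau.$$
Applying this to $(z_ie^{\pm\mathrm iri})$ bounds $z^*G_rz$, where for $r\le1/n$ we first use $G_r\lesssim G_{1/n}$. Lemma 6.4 bounds $z^*E_yz=|\hat z(y)|^2$. Together they give $\Sigma_c[\Omega]\lesssim T(f_\Omega)$.

For every $M$ we have $|\hat{\mathbf w}_{\tau,\xi}(\tau',\xi')|\lesssim n\langle\tau-\tau'\rangle^{-M}\langle\xi-\xi'\rangle^{-M}$. With (6.5) this proves the first claim. It also shows that the vectors $\mathbf y_{\tau,\xi}=T(f)^{1/2}\mathbf w_{\tau,\xi}/f(\tau,\xi)^{1/2}$ satisfy
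$$|\mathbf y_{\tau,\xi}^*\mathbf y_{\tau',\xi'}|^2\lesssim\langle\tau-\tau'\rangle^{-2}\langle\xi-\xi'\rangle^{-2}.$$
The left side is the Gram kernel of the matrices $\mathbf y\mathbf y^*$ in the Frobenius inner product. Its row integrals are $O(n^{-2})$, so Schur's test gives $n^2\int|\mathbf y^*A\mathbf y|^2\lesssim\|A\|_F^2$ for all $A$. Take $A=T(f)^{-1/2}HT(f)^{-1/2}$ and use $\Sigma_c\lesssim T(f)$. The same argument with $f$ replaced by $1$ gives the last claim. ∎

*Proof of Theorem 3.4.* Propositions 3.2 and 3.3 with $L=K$ give $I_n(c)\lesssim\ell_nR_n^2$. It remains to prove the lower bound.

**Step 1 (Choice of frequencies).** Let $L=\varepsilon K$. For Riesz noise, $\varepsilon$ is a small constant chosen at the end. For white noise, $\varepsilon=n^{-\eta}$ with an arbitrary fixed $\eta\in(0,1)$. The implied constants below do not depend on $\varepsilon$ once $n$ is large.

For $d=3$ let $\Xi=[L,2L]$. For $d\le2$ let $\Xi$ consist of the numbers $\xi=2\pi k+\xi_0$ with $k\in\mathbb Z\cap[L,2L]$ and $\xi_0\in[1,2]$. In both cases $|\Xi|\asymp L$. For $\xi\in\Xi$ put
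$$\Omega_\xi=\{\omega:\ |\omega_1-\xi|\le n^{-1/2},\ |\omega|-\omega_1\le a\}.$$
The constant $a>0$ satisfies $a\le1/2$ and $ca\le1$. For $d\le2$ it is also so small that
$$\operatorname{dist}(2c\xi,2\pi\mathbb Z)\ge3ca\tag{6.6}$$
on at least three quarters of $\Xi$. For small $\varepsilon$ we have $|\omega|\le K$ on $\Omega_\xi$.

**Step 2 (The other aliases).** We claim that there is $\Xi'\subset\Xi$ with $|\Xi'|\ge|\Xi|/2$ on which (6.6) holds if $d\le2$, and on which
$$f_{\Omega_\xi}(c\xi,\xi)\lesssim P(L),\qquad f_{\mathbb R^d\setminus\Omega_\xi}(c\xi,\xi)\lesssim\ell_nb\log(1/\varepsilon).\tag{6.7}$$

Set $g=2,\frac12,0$ for $d=1,2,3$. For fixed $\omega_1=z$ with $|z|\ge1/n$, integrate $n^2\langle\tau-c|\omega|\rangle^{-2}|\omega|^{\beta-d-2}$ over the other coordinates. For $d=1$ the result is $P(|z|)\langle\tau-c|z|\rangle^{-g}$. For $d\ge2$ it is comparable to
$$n^2\int_{|z|}^\infty\langle\tau-cs\rangle^{-2}s^{-\gamma}(s-|z|)^{(d-3)/2}ds.$$
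The range $s\le|z|+a$ contributes $\lesssim P(|z|)\langle\tau-c|z|\rangle^{-g}$. For $d=2$, this is seen by splitting at $s-|z|=\langle\tau-c|z|\rangle/(2cn)$. The range $s>|z|+a$ contributes $\lesssim b(1+|z|)^{\beta-3}$, because $\langle\cdot\rangle^{-2}$ has integral $O(1/n)$ over each period. The first bound in (6.7) follows.

Values of $\omega_1$ at distance more than $n^{-1/2}$ from $\xi+2\pi\mathbb Z$ contribute $O(1/n)$ to $f$. Integrating over the remaining values gives
$$f_{\mathbb R^d\setminus\Omega_\xi}(c\xi,\xi)\lesssim b+\sum_{l\ne0}P(|\xi+2\pi l|)\big(\langle2\pi cl\rangle^{-g}+\langle2c\xi+2\pi cl\rangle^{-g}\big).\tag{6.8}$$
For $d=3$ this is $O(b)$. For $d\le2$ it is $\lesssim b(1+X+X')$, where
$$X=\sum_{l\ne0}\frac{(1+|k+l|)^{-\gamma}}{(n^{-1}+\|cl\|_{\mathbb Z})^g},\qquad X'=\sum_{l}\frac{(1+|k+l|)^{-\gamma}}{(n^{-1}+\|c\xi/\pi+cl\|_{\mathbb Z})^g}.$$

Consider Riesz noise first. With $\nu=\gamma/g>1$ we have $K=n^{1/\nu}$ and $c\in\mathcal D_\nu$. Choose $p\le1$ with $1/\gamma<p<1/g$. Subadditivity gives $\int_1^2(X')^p\,d\xi_0\lesssim1$. Hence $X'\le M$ outside a proportion $O(M^{-p})$ of $\Xi$.

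Let $X_1$ be the part of $X$ with $|l|\le4L$. We use $\sum_{j\ge1}1\wedge(x/j)^\gamma\lesssim x$ and Lemma 6.5 to get
$$\begin{aligned}\#\{k:X_1>M\}&\le\sum_{0<|l|\le4L}\sum_k1\wedge\frac{(1+|k+l|)^{-\gamma}}{M\|cl\|_{\mathbb Z}^g}\\&\lesssim M^{-1/\gamma}\sum_{0<|l|\le4L}\|cl\|_{\mathbb Z}^{-1/\nu}\lesssim M^{-1/\gamma}L.\end{aligned}$$

For $|l|>4L$ we have $|k+l|\asymp|l|$. If $d=2$, these terms have a bounded sum, since $\gamma>3/2$ and $c\in\mathcal D_{1+}$. If $d=1$, each dyadic range of $|l|$ contributes $O(1)$ by Lemma 6.5, which gives $O(\log(1/\varepsilon))$ for $4L<|l|\le K$. In each range $jK<l\le(j+1)K$, the points $cl$ are $\gtrsim1/n$ apart modulo one. Such a range contributes $\lesssim n^2(jK)^{-\gamma}=j^{-\gamma}$, which is summable. A large constant $M$ now gives the claim.

For white noise, the terms with $|k+l|>n^2$ sum to $O(1)$. In the other terms, replace $\gamma=2$ by $2\nu$ with $\nu>1$, at the cost of a factor $O(n^{4(\nu-1)})$. The bounds for $X'$, $X_1$ and the $O(\log n)$ dyadic ranges then apply. As $\nu>1$ is arbitrary, (6.7) follows.

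**Step 3 (The profile of the ridge).** Let $\xi\in\Xi'$ and $\tau=c\xi+y/n$ with $y$ bounded. We have
$$\mathsf F(G_r\otimes E_z)=r^{-2}A(r)\,n^{-1}\Big|\sum_kw(k/n)e^{\mathrm ik(\xi-z)}\Big|^2,$$
where
$$A(r)=\frac1{4n}\int_0^n|S_v(\tau-r)-S_v(\tau+r)|^2dv,\qquad S_v(x)=\sum_{i\ge v}w(i/n)e^{\mathrm i(i-v)x}.$$
Summation by parts shows that $|S_v(x)|+|S_v'(x)|/n\lesssim n/\langle x\rangle$.

Let $r=c|\omega|$ with $\omega\in\Omega_\xi$. The distance from $\tau+r$ to $2\pi\mathbb Z$ is at least $|\tau-r|$ and stays bounded away from zero as $n\to\infty$. For $d\le2$ this follows from (6.6), and for $d=3$ from $c\varepsilon\le\tau+r<\pi$. Therefore
$$A(r)+|A'(r)|/n\lesssim n^2(1+n|\tau-r|)^{-2}.$$
If $n(r-\tau)\to x$, convergence of Riemann sums gives $n^{-3}A'(r)\to U'(x)/4$, where
$$U(x)=\int_0^1\Big|\int_v^1w(t)e^{\mathrm itx}dt\Big|^2dv,\qquad U(x)+|U'(x)|\lesssim(1+|x|)^{-2}.$$

In the integral for $\mathsf F(\dot\Sigma_c[\Omega_\xi])$, substitute $\omega_1=\xi+z/n$ and $|\omega|=\omega_1+s/n$. The derivative of the factor $r^{-2}$ gives a term of relative order $1/(n\xi)$, which is negligible. Let $\pi_1$ be the Dirac measure at zero, and let $\pi_d(ds)=s^{(d-3)/2}ds$ on $(0,\infty)$ for $d=2,3$. After division by $n\xi P(\xi)$, the integrand with respect to $\pi_d(ds)\,dz$ is $\lesssim(1+|z|)^{-2}(1+s)^{-2}$. Dominated convergence yields a constant $C_0>0$ such that
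$$\frac{\mathsf F(\dot\Sigma_c[\Omega_\xi])(\tau,\xi)}{n\xi P(\xi)}\to-C_0\Gamma'(y),$$
where
$$\Gamma(y)=\iint U(c(z+s)-y)\Big|\int_0^1w(t)e^{\mathrm itz}dt\Big|^2\pi_d(ds)\,dz.$$
The argument applies along any sequence $\xi_n\in\Xi'$, $y_n\to y$, so the convergence is uniform.

The function $\Gamma$ is positive, continuously differentiable and tends to zero as $y\to-\infty$. Hence $|\Gamma'|$ is bounded below on some compact interval $\mathcal Y$, which does not depend on $\varepsilon$.

**Step 4 (Conclusion).** Let $\mathcal G\subset\mathbb T^2$ be the image of $\Xi'\times\mathcal Y$ under $(\xi,y)\mapsto(c\xi+y/n,\xi)$. Two points with the same image would give $\|cl\|_{\mathbb Z}\lesssim1/n$ for some $1\le l\le L$. For small $\varepsilon$ this contradicts $\|cl\|_{\mathbb Z}\gtrsim L^{-\nu}$, where $\nu$ is taken close to one for white noise. Thus $|\mathcal G|\gtrsim L/n$.

On $\mathcal G$, (6.5) and (6.7) give $f\lesssim P(L)=b\varepsilon^{-\gamma}$. By Step 3, the set $\Omega_\xi$ contributes $\gtrsim nLP(L)=nKb\,\varepsilon^{1-\gamma}$ in absolute value to $\mathsf F(\dot\Sigma_c^{\le K})$. By Lemmas 2.1 and 6.1, its complement contributes $\lesssim nKb\,\ell_n\log(1/\varepsilon)$. For small $\varepsilon$, therefore,
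$$|\mathsf F(\dot\Sigma_c^{\le K})|\gtrsim nLP(L)\quad\text{on }\mathcal G.$$
Finally, $B\le b\,\mathrm{Id}$ and (3.2) give $\|\dot\Sigma_c^{>K}\|_F\lesssim\ell_nbR_n$. By Lemma 6.1, with positive constants $C_1,C_2$,
$$\|\dot\Sigma_c\|_{\Sigma_c}\gtrsim\frac n{P(L)}\|\mathsf F(\dot\Sigma_c)\|_{L^2(\mathcal G)}\ge R_n\big(C_1\varepsilon^{3/2}-C_2\ell_n\varepsilon^\gamma\big).$$
Since $\gamma>3/2$, a small constant $\varepsilon$ settles the Riesz case. For white noise we obtain $I_n(c)\gtrsim n^{6-3\eta}$ for every $\eta\in(0,1)$. ∎

The same proof gives
$$I_n(c)\gtrsim n^3\quad\text{for every }c,\text{ if }d=1\text{ and }\beta<1.\tag{6.9}$$
To see this, replace $(K,b)$ by $(1,n^2)$ and take $\Xi=[\varepsilon,2\varepsilon]$, as for $d=3$. The right side of (6.8) is then $O(n^2)$, and (6.3) gives $\|\dot\Sigma_c^{>1}\|_F\lesssim n^{7/2}$. Neither bound uses arithmetic.

### 6.3 Proofs for Section 4

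*Proof of Proposition 4.1.* Choose $\kappa\in(1/2,1]$ with $(d-1)/2\le\kappa<\gamma-1$, and write $h=c'-c''$. The cases $p=0,1$ of (6.3) give, for $L\ge1$,
$$|T_t(c')-T_t(c'')|\lesssim(i\wedge j)L^{\beta-2}\,\frac{1\wedge(|h|(1+Lt))}{(1+Lt)^{(d-1)/2}}\,\sup_{\tilde c}(1+L|x-\tilde ct|)^{-1},\tag{6.10}$$
where $\tilde c$ ranges between $c'$ and $c''$. This is $\lesssim n^2|h|^\kappa L^{\kappa+1-\gamma}$, which is summable over dyadic $L$. The entries of $\dot\Sigma^{\le1}$ are polynomially bounded in $n$ by Lemma 2.1. Since $\Sigma_{c'}\gtrsim B$, (4.2) follows.

For (4.1), fix a small $\varepsilon>0$ and then a much smaller $\eta>0$. Let $L_\pm\asymp Kn^{\pm\varepsilon}$ be dyadic multiples of $K$, and put $L_*=R_nn^{-1-\eta}\ge n^{1/3}K$. If $|\tilde c-c|\le n^\eta/R_n$ and $t\le2n$, then
$$1+(L\wedge L_*)|x-ct|\lesssim1+L|x-\tilde ct|.\tag{6.11}$$
In particular, $Q_L(\tilde c)\lesssim Q_L(c)$ for $L\le L_*$. We split the remainder in (4.1) by frequency.

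- By Proposition 3.2, the part $\Sigma^{\le L_-}$ contributes $\lesssim R_n|h|n^{-\varepsilon/6}$.
- For $L_-\le L<L_+$ we have $Q_L(c)\lesssim n^{C\varepsilon}$, by (3.2) and by $\mathcal N_L\le(K/L)^2\mathcal N_K$ for $L\le K$. Taylor's formula and (3.1) with $p=2$ bound the contribution of these blocks by a constant times $R_n|h|n^{\eta+C\varepsilon}(nK)^{-1/2}$.
- By (3.1) with $p=1$ and (3.2), the blocks $L_+\le L\le L_*$ contribute $\lesssim\ell_nR_n|h|n^{-\sigma\varepsilon/2}$. The same bound covers the terms $h\dot\Sigma_c^L$ with $L>L_*$.

For the increments with $L>L_*$, repeat the calculation (6.4) using (6.10) and (6.11). Bound the minimum in (6.10) by $(|h|(1+Lt))^\kappa$ if $t\ge1$, and by $|h|$ if $t=0$. This gives
$$\|\Sigma_{c'}^L-\Sigma_{c''}^L\|_B^2\lesssim(R_n|h|)^{2\kappa}n^{2\eta}Q_{L_*}(c)(L_*/L)^{2(\gamma-1-\kappa)}+h^2n^2(K/L)^{4-2\beta}.$$
Both terms decay geometrically in dyadic $L$. Moreover, $Q_{L_*}(c)\lesssim\ell_nn^{-\sigma/3}$ and $n\le R_nn^{-1/2}$.

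Since $R_n|h|\le2n^\eta(R_n|h|)^\kappa$, the first bound in (4.1) holds for small enough $\eta$. The second follows from Lemma 2.1 and (3.2), because
$$\|\dot\Sigma_c\|_{\Sigma_c,\mathrm{op}}\lesssim nL_++\|\dot\Sigma_c^{>L_+}\|_B.\qquad∎$$

*Proof of Theorem 4.2.*

**Step 1 (Local asymptotic normality).** Let $A=I_n(c)^{-1/2}\Sigma_c^{-1/2}\dot\Sigma_c\Sigma_c^{-1/2}$, so that $\|A\|_F^2=2$. Put $X=\Sigma_c^{-1/2}\Sigma_{c_n(h)}\Sigma_c^{-1/2}-\mathrm{Id}$. Theorem 3.4 and (4.1) show that $\|A\|_{\mathrm{op}}\to0$ and $\|X-hA\|_F\to0$. In terms of the whitened data $\zeta\sim N(0,\mathrm{Id})$,
$$\log Z_n(h)=-\tfrac12\log\det(\mathrm{Id}+X)+\tfrac12\zeta^\top X(\mathrm{Id}+X)^{-1}\zeta.$$
Its mean tends to $-h^2/2$. Its centred part differs by $o(1)$ in $L^2$ from $h\Delta_n$, where $\Delta_n=\frac12(\zeta^\top A\zeta-\operatorname{tr}A)$. Lyapunov's theorem gives $\Delta_n\xrightarrow dN(0,1)$. This proves part 1. Part 3 is then the local asymptotic minimax theorem of Hájek and Le Cam [17, Chapter 8].

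**Step 2 (Reduction to Hellinger bounds).** We use the theorem of Ibragimov and Has'minskii [7, Theorems I.5.1 and I.10.1] at the single point $c$. Suppose that $Z_n$ has continuous paths, that part 1 holds, and that for some $C,a>0$ and $\kappa\in(1/2,1]$,
$$\mathbb E_c\big|Z_n^{1/2}(h)-Z_n^{1/2}(h')\big|^2\le C(1+M)^C|h-h'|^{2\kappa},\qquad|h|,|h'|\le M,\tag{6.12}$$
$$\mathbb E_cZ_n^{1/2}(h)\le\exp(-|h|^a/C),\qquad|h|\ge1.\tag{6.13}$$
Then $Z_n$, extended continuously to $\mathbb R$, converges weakly in $C_0(\mathbb R)$ to $\exp(h\Delta-h^2/2)$ with $\Delta\sim N(0,1)$. Its maximiser converges to $\Delta$ with all moments.

This yields part 4. It also yields $I_n(c)^{1/2}(\hat c_n-c)=\Delta_n+o_{\mathbb P}(1)$, because $\Delta_n=\log Z_n(1)+\frac12+o_{\mathbb P}(1)$. Le Cam's third lemma then gives part 2. Continuity of the paths follows from (4.2), so it remains to verify (6.12) and (6.13).

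**Step 3 (Increments).** If $M\le n^{\eta/2}$, then (4.1) gives $\Sigma_{c_n(h)}\asymp\Sigma_c$ and
$$\|\Sigma_{c_n(h)}-\Sigma_{c_n(h')}\|_{\Sigma_c}\lesssim|h-h'|+|h-h'|^\kappa.$$
If $M>n^{\eta/2}$, use (4.2) and bound the power of $n$ by a power of $M$. In both cases Lemma 6.3 implies (6.12).

**Step 4 (Separation).** Put $c'=c_n(h)$ and $D=-\log\mathbb E_cZ_n^{1/2}(h)$. Discarding observations can only decrease $D$.

If $|c'-c|\le n^\eta/R_n$ and $|h|\ge1$, then (4.1) and Lemma 6.3 give $D\gtrsim h^2$.

If $n^\eta/R_n<|c'-c|\le n^{-1/4}$, let $n'<n$ be the largest integer with $|c'-c|\le n'^\eta/R_{n'}$. Since $R_{n'}\le n'^3$, we have $n'\gtrsim n^{1/12}$. Maximality gives $R_{n'}|c'-c|\gtrsim n'^\eta$. The previous case, applied to the initial $n'\times n'$ subgrid, gives $D\gtrsim n'^\eta\gtrsim n^{\eta/12}$.

If $|c'-c|>n^{-1/4}$, keep only one site. As observed in [15, Remark 2.2], its covariance is $c^{-\beta}$ times a fixed matrix. Hence $D\gtrsim n|c'-c|^2\ge n^{1/2}$.

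Since $|h|\lesssim n^4$, the three cases prove (6.13). ∎

### 6.4 Proofs for Section 5

**Lemma 6.2.** *Let $d=1$ and $H=\int M(\omega)\otimes E_\omega\,|\omega|^{\beta-1}d\omega$ with Hermitian matrices $M(\omega)$. Uniformly in $c\in\bar\Theta$,*
$$\|H\|_{\Sigma_c}^2\lesssim n\int_{\mathbb R}\Big(1+\frac1{n|\omega|}\Big)^{1-\beta}\|M(\omega)\|_{G_{c|\omega|}}^2\,d\omega.$$

*Proof.* For $z\in\mathbb C^n\otimes\mathbb C^n$, let $\hat z(\omega)\in\mathbb C^n$ be its Fourier series in the spatial index. Put
$$J_\omega z=|\omega|^{(\beta-1)/2}G_{c|\omega|}^{1/2}\hat z(\omega),$$
so that $\int|J_\omega z|^2d\omega=z^*\Sigma_cz$. Apply Lemma 6.4 to $\omega'\mapsto G_{c|\omega|}^{1/2}\hat z(\omega')$. With Lemma 2.1 and $|\omega'|\le(|\omega|+1/n)(1+n|\omega-\omega'|)$, this gives
$$|J_\omega z|^2\lesssim n\big(1+(n|\omega|)^{-1}\big)^{1-\beta}z^*\Sigma_cz.$$
Let $(z_j)$ be orthonormal for the inner product defined by $\Sigma_c$, and put $\tilde M=G_{c|\omega|}^{-1/2}MG_{c|\omega|}^{-1/2}$. Bessel's inequality gives
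$$\|H\|_{\Sigma_c}^2=\sum_{j,j'}|z_{j'}^*Hz_j|^2\le\int\sum_j|\tilde M(\omega)J_\omega z_j|^2d\omega\le\int\|\tilde M(\omega)\|_F^2\|J_\omega\|^2d\omega,$$
where $\|J_\omega\|$ is the operator norm for that inner product. ∎

*Proof of Lemma 5.1.*

**Step 1 (The decomposition).** For a constant $a_\beta>0$,
$$\int(\cos(\omega y)-1)|\omega|^{\beta-3}d\omega=-a_\beta|y|^{2-\beta}.$$
Choose an even $\chi_0\in C_c^\infty(-\frac12,\frac12)$ with $\chi_0=1$ on $[-\frac14,\frac14]$ and $\int|y|^{2-\beta}\chi_0(y)\,dy=0$. Then
$$\psi(y):=-a_\beta|y|^{2-\beta}\chi_0(qy)=\int e^{\mathrm i\omega y}\varphi(\omega/q)|\omega|^{\beta-3}d\omega$$
for an even continuous function $\varphi$ that does not depend on $q$. The function $1-\varphi$ decays faster than any power, because all derivatives of high order of $|y|^{2-\beta}(1-\chi_0(y))$ are integrable. Both $\psi$ and its odd primitive $\Psi$ vanish for $|y|\ge1/(2q)$.

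Put $\Lambda_c=c^2\Sigma_c[1-\varphi(\cdot/q)]$, $t_-=|i-j|$, $t_+=i+j$ and $x=k-l$. By (2.2), the entries of $c^2\Sigma_c-\Lambda_c$ are
$$\sum_{x'=\pm x}\Big(\frac{i\wedge j}4\psi(ct_-+x')+\frac{\Psi(ct_-+x')-\Psi(ct_++x')}{8c}\Big),$$
where the sum always has two terms. Each argument lies within $1/(4q)$ of the point $pt_\pm/q+x'\in q^{-1}\mathbb Z$. Only the terms for which this point is zero survive. With $\iota(t)=\mathbf 1\{qx=pt\}+\mathbf 1\{qx=-pt\}$, the decomposition therefore holds with
$$H_1=-\frac{a_\beta}4(i\wedge j)\,t_-^{2-\beta}\iota(t_-),\qquad H_2=-\frac{a_\beta}{8(3-\beta)}\big(t_-^{3-\beta}\iota(t_-)-t_+^{3-\beta}\iota(t_+)\big).$$

**Step 2 (The first two bounds).** A nonzero term requires $q\mid t_\pm$ and $t_\pm\ge1$. So $H_1$ and $H_2$ have $O(n^3/q)$ nonzero entries, each of size $O(n^{3-\beta})$. This gives the Frobenius bound.

The matrix $\dot\Lambda_{c'}$ has the form required in Lemma 6.2. Since $|c-c'|\le1/(nq)$, Lemma 2.1 gives
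$$\|M(\omega)\|_{G_{c|\omega|}}\lesssim n(1+|\omega|)(1+|\omega|/q)^4\,|1-\varphi(\omega/q)|.$$
Integration yields $\|\dot\Lambda_{c'}\|_{\Sigma_c}^2\lesssim(nq)^3$.

**Step 3 (The third bound).** Constants may now depend on $q$. With $c_0=p/q$,
$$\iota(t)=\frac1{\pi q}\int_1^{1+2\pi q}\cos(c_0\omega t)e^{\mathrm i\omega x}d\omega.$$
Hence $H_2$ is a multiple of $\int_1^{1+2\pi q}M(\omega)\otimes E_\omega\,d\omega$, where the $j$-th column of $M(\omega)$ samples the $C^2$ function
$$y(t)=|t-j|^{3-\beta}\cos(c_0\omega(t-j))-(t+j)^{3-\beta}\cos(c_0\omega(t+j)).$$
Multiply $y$ by a smooth cutoff that vanishes near $0$ and equals one on $[1,\infty)$. Then apply $\partial_t^2+r^2$ with $r=c\omega$. The result is $O(n^{3-\beta})$ on $[0,1]$. It is $O(n^{2-\beta})$ on $[1,n]$, because $|h|\le1/n$.

The column is thus the image under $\bar V_r$ of a function of $L^2$-norm $O(n^{3-\beta})$. Since $G_r^{-1/2}\bar V_r$ is a contraction and $G_r\gtrsim\mathrm{Id}$,
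$$\|M(\omega)\|_{G_r}^2\lesssim\|G_r^{-1/2}M(\omega)\|_F^2\lesssim n^{7-2\beta}.$$
Lemma 6.2 completes the proof. ∎

*Proof of Theorem 5.2.* Let $c=p/q$ and $0<h\le1/(8nq)$. The term $H_1$ cancels in $(c+h)^2\Sigma_{c+h}-(c-h)^2\Sigma_{c-h}$. Removing the scalar factors costs $O(nh)$, since $\|\Sigma_{c+h}\|_{\Sigma_{c+h}}=n$. Lemma 5.1 therefore gives
$$\|\Sigma_{c+h}-\Sigma_{c-h}\|_{\Sigma_{c+h}}\lesssim n^{3/2}h+n^{4-\beta}h^{3-\beta}\le n^{3/2}h+n^3h^2.$$
By Lemma 6.3, the total variation distance tends to zero if $h=o(n^{-3/2})$. For $\beta<1$, dividing by $h$ and letting $h\to0$ gives $I_n(c)\lesssim n^3$. With (6.9), this proves part 1. It also proves part 2 for rational $c$.

Now let $c\notin\mathcal D_\nu$ be irrational, where $\nu=(3-\beta)/2$. There are reduced fractions with $q\to\infty$ and $q^\nu|qc-p|\to0$. Fix $A\ge1$ and take $n=\lceil(Aq)^\nu\rceil$, so that $K\sim Aq$.

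Uniformly in $|c'-c|\le(nK)^{-5/4}$, the difference $h=c'-p/q$ satisfies $nq|h|\to0$. Differentiate the identity in Lemma 5.1, and use $\Sigma_{c'}\gtrsim\mathrm{Id}$ and $R_n^2=n^7K^{2\beta-3}$. This gives
$$\frac{I_n(c')}{R_n^2}\lesssim\frac{(nq)^3+|h|^{2-2\beta}n^{9-2\beta}/q}{R_n^2}\lesssim A^{-3}+A^{3-2\beta}(nq|h|)^{2-2\beta}.$$
Letting $A\to\infty$ sufficiently slowly gives a subsequence along which $I_n(c')=o(R_n^2)$ uniformly in this range. The range eventually contains $c\pm M/R_n$ for every $M$. The Hellinger distance between the two corresponding laws is $\lesssim\int I_n(c')^{1/2}dc'$, taken between these points, and so tends to zero. ∎

*Proof of Corollary 5.3.* If $c\in\mathcal D_{(3-\beta)/2}$, the other two statements follow from Theorems 3.4 and 4.2. Otherwise Theorem 5.2 rules out the second. It also rules out the third, since the two error probabilities at $M=\pm2M_0$ sum to at least $1-o(1)$ along the subsequence.

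By the Jarník–Besicovitch theorem [2], the numbers with $\|qc\|_{\mathbb Z}<q^{-\nu}$ for infinitely many $q$ form a set $W_\nu$ of dimension $2/(1+\nu)$ in every interval. The complement of $\mathcal D_\nu$ lies between $W_{\nu+\varepsilon}$ and $W_\nu$ for every $\varepsilon>0$. Take $\nu=(3-\beta)/2$. ∎

### 6.5 Auxiliary results

**Lemma 6.3.** *Let $S,S'$ be positive definite and let $H,H'$ be Hermitian.*

1. *The norms $\|H\|_S$ and $\|H\|_{S,\mathrm{op}}$ do not increase when $S$ is increased, or when $H$ and $S$ are restricted to the same principal submatrix.*
2. *If $\pm H\le H'$, then $\|H\|_S\le\|H'\|_S$.*
3. *The Hellinger affinity $\mathcal A$ of $N(0,S)$ and $N(0,S')$ satisfies $1-\mathcal A\lesssim\|S'-S\|_S^2$. If $S\asymp S'$, then $-\log\mathcal A\asymp\|S'-S\|_S^2$.*

*Proof.* In part 1, the new whitened matrix is $C^*S^{-1/2}HS^{-1/2}C$ for a contraction $C$. Part 2 reduces to $S=\mathrm{Id}$, where it follows from $\operatorname{tr}((H'-H)(H'+H))\ge0$. Part 3 follows from $\mathcal A^2=\prod_j2\sqrt{s_j}/(1+s_j)$, where $s_j$ are the eigenvalues of $S^{-1}S'$. ∎

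**Lemma 6.4.** *If $z$ is a vector-valued trigonometric polynomial of degree at most $n$, then for every $M$,*
$$|z(y)|^2\le C_M\,n\int_{\mathbb R}(1+n|y-y'|)^{-M}|z(y')|^2dy'.$$

*Proof.* We have $z=z*n\phi(n\,\cdot)$ for a Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$. Apply the Cauchy–Schwarz inequality. ∎

The last lemma collects estimates of a classical type.

**Lemma 6.5.** *Let $c\in\mathcal D_\nu$ with $\nu>1$, and let $J,L\ge1$. With all sums running over $1\le l\le J$,*
$$\sum\|cl\|_{\mathbb Z}^{-2}\lesssim J^{2\nu},\qquad\sum\|cl\|_{\mathbb Z}^{-1/\nu}\lesssim J,\qquad\sum(1+L\|cl\|_{\mathbb Z})^{-2}\lesssim\Big(\frac JL+J^{1-1/\nu}\Big)\wedge\frac{J^\nu}L.$$

*Proof.* The points $cl$, $0\le l\le J$, are $\gtrsim J^{-\nu}$ apart modulo one. This gives the first bound and the bound $J^\nu/L$.

By Dirichlet's theorem there is a reduced fraction $p/q$ with $q\le2J$ and $|qc-p|\le1/(2J)$. Since $c\in\mathcal D_\nu$, we have $q\gtrsim J^{1/\nu}$.

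If $q\nmid l$, then $\|cl\|_{\mathbb Z}\ge\frac12\|lp/q\|_{\mathbb Z}$, and each residue of $lp$ modulo $q$ occurs $O(J/q)$ times. These $l$ contribute $O(J)$ to the second sum and $O(J/L)$ to the third.

If $l=jq$, then $\|cl\|_{\mathbb Z}=j|qc-p|\gtrsim jq^{-\nu}$. These $l$ contribute $\lesssim q(J/q)^{1-1/\nu}\lesssim J$ to the second sum and at most $J/q\lesssim J^{1-1/\nu}$ to the third. ∎
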